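\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalsize}
\subsectionfont{\normalsize}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bud}{\widehat{C}^{\,\mathrm{bud}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Sym}{\operatorname{Sym}}
\let\hat\widehat
\let\tilde\widetilde

\title{\bf How Fast Can Distribution-Free Prediction Sets\\ Borrow Strength?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction of the next observation on a subject who has been measured
$n$ times, given $k$ other subjects who have each been measured $m\le n$ times.
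Coverage must hold in finite samples under every two-layer hierarchical model.
We ask how quickly the expected length can approach that of the Bayes oracle
as $k$ grows, when the data happen to follow a normal random effects model.
Methods that rest on permutation symmetry, including conformal prediction with
James--Stein shrinkage, never approach it. For $m\ge4$ we construct a method that
does, and we prove a nearly matching lower bound. The best excess length decays
as a power of $k$, with exponent $(n+m)/(3n-m)+O(1/n)$. This exponent runs from
$1/3$ to $1$. For $m=2$ or $3$ the oracle can still be approached, but at best
at a logarithmic rate. For $m=1$ it cannot be approached.
\end{abstract}

\noindent{\it Keywords:} conformal prediction, empirical Bayes, random effects,
rates of convergence.

\section{INTRODUCTION}\label{sec:intro}

Let $P_0,P_1,\ldots,P_k$ be random distributions on $\real$, drawn independently
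from an unknown $\Pi$. Given these distributions, we take independent
measurements on $k+1$ subjects. We observe $Y_{01},\ldots,Y_{0n}\sim P_0$ on the
\emph{target} subject, and we observe $\cD_j=(Y_{j1},\ldots,Y_{jm})$, with
entries drawn from $P_j$, on \emph{reference} subjects $j=1,\ldots,k$. Let $Y$ be
one more draw from $P_0$. A possibly randomized prediction set $\hat C$ is
\emph{valid} if
\begin{equation}\label{eq:valid}
\PP(Y\in\hat C)\ge1-\alpha\quad\text{for every }\Pi .
\end{equation}

This is Task 2 of \citet{dunn}. They borrow strength from the reference subjects
by centering a conformal score at a James--Stein estimate. Their simulations use
a normal random effects model with $m=n=20$. Shrinkage can shorten the sets
there, but the lengths show no trend as the number of subjects grows from 5 to
1000. This raises a question. \emph{What are additional reference subjects worth
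to a method that must satisfy (\ref{eq:valid})?}

If $m>n$, every reference subject is a complete example of the prediction
problem, with $n$ past values and one future value. We can then apply ordinary
conformal prediction across subjects. We assume throughout that $m\le n$, which
includes all balanced designs. Now coverage depends on the joint law of $n+1$
measurements, and nobody has been measured $n+1$ times.

We measure efficiency by the expected length in excess of the Bayes oracle under
a normal random effects model. Let $\lambda$ be the ratio of the within-subject
variance to the between-subject variance, and put
\begin{equation}\label{eq:gammas}
\gamma_-=\frac{n+m-3}{3n-m-1},\qquad
\gamma_+=\frac{n+m+1+2\lambda}{3n-m+3+2\lambda}.
\end{equation}
We show that the smallest excess length of a valid method behaves as follows when
$k\to\infty$.
\begin{enumerate}
\item If $4\le m\le n$, it lies between $k^{-\gamma_+-o(1)}$ and
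$k^{-\gamma_-+o(1)}$. Here $1/3<\gamma_-<\gamma_+<1$, and for fixed $\lambda$
both exponents equal $(n+m)/(3n-m)+O(1/n)$.
\item If $m=2$ or $3$, it tends to zero, but no faster than
$(\log k)^{-(m+1)/2}$.
\item If $m=1$, it stays bounded away from zero.
\end{enumerate}
We also show that, for every $m\le n$, the excess length of a method justified by
permutation symmetry stays bounded away from zero. Thus, for $m\ge4$ and large
$k$, our method is shorter on average than all such methods under the normal
model. The improvement comes from using the conditional independence in the
two-layer model, which is a stronger property than exchangeability.

\subsection{Related Work}

Conformal prediction is developed in \citet{vovk}. \citet{hoff} finds the
Bayes-optimal conformal score for a single group, and \citet{bersson} fit such
scores using other groups. \citet{lee} treat a new subject under hierarchical
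exchangeability, and \citet{dobriban} treat partly observed subjects through
group invariance. The closest methodological work is \citet{mallick}, who
calibrate across the reference subjects that have more than $n$ observations.
When there are none, as in our setting, their method reduces to split conformal
prediction within the target subject (their Remark 2.2).

The difficulty of the missing $(n+1)$st measurement goes back to the binomial
empirical Bayes problem of \citet{robbins}. Several papers ask when a few
measurements per subject nevertheless determine $\Pi$. \citet{vandermeulen} show
that four suffice for finite mixtures with linearly independent components.
\citet{newmanA,newmanB} shows that four suffice for the normal random effects
model and for mixtures of complete kernels. \citet{zheng} reduce the number to
two for the normal model. These are identification theorems, and the special role
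of four measurements is due to this literature. Our concern is the cost of
certifying coverage from finitely many subjects. We find that two measurements
give consistency, that polynomial rates begin exactly at four, and that further
measurements improve the exponent. We do not know of earlier rates for this
problem.

Our proofs adapt several familiar ideas. Bounding miscoverage through estimable
moments is in the spirit of \citet{armstrong}. Our truncated bias correction
resembles the estimators of \citet{robins}. Our calibration step is the budget
re-solving rule of online resource allocation \citep{jasin,arlotto}, and it is
related to the level updates of \citet{gibbs}. Our lower bounds use a two-point
inequality of the type introduced by \citet{brownlow}.

\subsection{Paper Outline}

Section~\ref{sec:background} defines the oracle and the excess length.
Section~\ref{sec:exch} treats permutation-based methods. Section~\ref{sec:four}
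gives our method and the polynomial rates, and Section~\ref{sec:three} treats
$m\le3$. Section~\ref{sec:conclusion} discusses what remains open. All proofs are
in Appendix~\ref{app:math}.

\section{BACKGROUND ON THE ORACLE INTERVAL}\label{sec:background}

Write $\mu_p^\Pi=\int P^p\,d\Pi(P)$ for the law of $p$ measurements on one
subject. Let $\Pi_0$ be the normal random effects model
$$P=N(\theta,\sigma^2),\qquad\theta\sim N(\nu,\tau^2),\qquad\sigma,\tau>0.$$
We write $\E_0$ for expectation under this model and abbreviate
$\mu=\mu_{n+1}^{\Pi_0}$. Put
$$\lambda=\sigma^2/\tau^2,\qquad b=\frac{n}{n+\lambda},\qquad v=\sigma^2(1+b/n).$$
Let $\overline Y_0$ be the mean of the target's history. Under $\Pi_0$, the
residual $R=Y-\nu-b(\overline Y_0-\nu)$ is independent of that history and has
the $N(0,v)$ density, which we call $p_v$.

Fix $\alpha\in(0,1)$. Let $z_a$ be the $1-a/2$ quantile of $N(0,1)$, and let
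$q=z_\alpha\sqrt v$. The \emph{oracle interval} is $\{|R|\le q\}$. Its length $2q$
is the smallest expected length of any set with coverage $1-\alpha$ under
$\Pi_0$; see (\ref{eq:decomp}). Writing $|\cdot|$ for Lebesgue measure, we define
$$\exc(\hat C)=\E_0|\hat C|-2q,\qquad
\exc_k^*=\inf\{\exc(\hat C):\hat C\text{ satisfies (\ref{eq:valid})}\}.$$
Normality enters only in judging length. Our lower bounds apply even to methods
tuned to the true $(\nu,\sigma,\tau)$, while the method of Section~\ref{sec:four}
does not know these values.

Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ may
depend on $(n,m,\alpha,\nu,\sigma,\tau)$, and rate statements refer to large $k$.

\section{PREDICTION BY PERMUTATION SYMMETRY}\label{sec:exch}

Fix an integer $L\ge n+1$, and consider the following larger model. The subjects
have iid vectors of $L$ potential measurements, drawn from an arbitrary
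exchangeable law on $\real^L$. We see the first $m$ coordinates of each reference
vector. We see the first $n$ coordinates of the target vector and predict the
next. Call a method \emph{permutation valid} if it has coverage at least
$1-\alpha$ throughout this model.

Both Task 2 methods of \citet{dunn} are permutation valid. So is conformal
prediction within the target subject with any score learned from the reference
data, which covers the methods of \citet{bersson} and \citet{mallick} in our
design. So is conformal prediction across subjects after cutting the target's
history to $m-1$ values.

\begin{thm}\label{thm:exch}
Let $1\le m\le n<L$. There is a constant $c>0$, which may depend on $L$, such
that $\exc(\hat C)\ge c$ for every $k$ and every permutation valid $\hat C$.
\end{thm}

Hence no choice of conformal score in these methods can close the gap to the
oracle, however many subjects are used to learn it.

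\section{PREDICTION WITH FOUR OR MORE OBSERVATIONS PER REFERENCE SUBJECT}
\label{sec:four}

In this section $4\le m\le n$ and $k\ge2/\alpha$. We reserve the first
$K=\lfloor k/2\rfloor$ reference subjects for calibration and fit a working model
to the others. Over these other subjects, let $\hat\nu$ be the average of
$Y_{j1}$. Let $\hat\sigma^2$ be the average of $(Y_{j1}-Y_{j2})^2/2$, replaced by
1 if it is zero. Let $\hat\tau^2$ be the positive part of the average of
$(Y_{j1}-\hat\nu)^2-\hat\sigma^2$. Set
$\hat b=n\hat\tau^2/(n\hat\tau^2+\hat\sigma^2)$ and $w=\hat b/n$.

For a working level $a\in\cA=[\alpha/2,(1+\alpha)/2]$, let $r_a=z_a\sqrt{1+w}$ and
$$C_a=\bigl\{y:\ |y-\hat\nu-\hat b(\overline Y_0-\hat\nu)|
\le\hat\sigma(r_a+1/k)\bigr\}.$$
We first build a statistic of $m$ measurements whose mean bounds the miscoverage
of $C_a$. We then use that statistic to choose $a$.

\subsection{Bounding Miscoverage with Short Records}\label{sec:charge}

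Hold the fitted values fixed and consider a subject with distribution $P$.
Standardize its measurements as $Z_i=(Y_i-\hat\nu)/\hat\sigma$, and let $\varphi$
be the characteristic function of $Z_1$. The residual
$\hat R=Z_{n+1}-w\sum_{i\le n}Z_i$ has characteristic function
$F(t)=\varphi(t)\varphi(-wt)^n$. A product of $p$ values of $\varphi$ can be
estimated without bias from $p$ measurements. We therefore want to approximate
$F$ by a polynomial of degree $m$ in the values of $\varphi$, with an error bound
of the same kind.

{\bf Moves and defects.} A \emph{move} $e$ replaces a pair $(x_1,x_2)$ by a pair
$(x_1',x_2')$ that has the same sum and satisfies
$\kappa_e=x_1^2+x_2^2-(x_1')^2-(x_2')^2\ge0$. Its \emph{defect} is
$$\Delta_e(t)=\varphi(x_1t)\varphi(x_2t)
-e^{-\kappa_et^2/2}\varphi(x_1't)\varphi(x_2't).$$
All defects vanish when $Z_1$ is normal with variance 1, whatever its mean. With
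$\ell=m-2$, we use the following list of moves.
\begin{enumerate}
\item For $j=0,\ldots,n-1$, the move $(1-jw,-w)\to(1-(j+1)w,0)$, with defect
$\Delta_j$. Since $nw\le1$, it has $\kappa_j=2w(1-jw)\ge w^2$.
\item The move $(w,-w)\to(0,0)$, with defect
$\Delta_*(t)=|\varphi(wt)|^2-e^{-w^2t^2}$.
\item For each $N$ with $\ell<N<n$, a chain of moves in $\real^N$. The chain
starts at the vector with $\ell$ entries $-Nw/\ell$ and $N-\ell$ zeros, and it
ends at $(-w,\ldots,-w)$. Each step takes one entry above $-w$ and one below, and
brings them together until one equals $-w$, as in \citet{hlp}.
\end{enumerate}
We use the same chains, up to scale, for all $w$. The total number $M$ of moves
then depends only on $n$ and $m$.

{\bf The approximation.} Let $g_j(t)=\exp(-t^2\sum_{i<j}\kappa_i/2)$. Telescoping
the terms $g_j(t)\varphi((1-jw)t)\varphi(-wt)^{n-j}$ gives
\begin{equation}\label{eq:tele}
F(t)=g_n(t)\varphi((1-\hat b)t)
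+\sum_{j=0}^{n-1}g_j(t)\Delta_j(t)\varphi(-wt)^{n-1-j}.
\end{equation}
Only the last factors can make the degree too large. Set
$$\rho=\frac{m-2}{n-1},\qquad\xi=k^{-\rho/(3-\rho)},\qquad
H=k^{(1-\rho)/(3-\rho)}.$$
Since $\gamma_-=(1+\rho)/(3-\rho)$, these choices satisfy
\begin{equation}\label{eq:balance}
H=\xi^{-(1-\rho)/\rho},\qquad\xi^2/H=H^2/k=k^{-\gamma_-}.
\end{equation}
For $N\le\ell$, put $G_N(t)=\varphi(-wt)^N$. For $\ell<N<n$, put
$$G_N(t)=e^{(N^2/\ell-N)w^2t^2/2}\,\varphi(-Nwt/\ell)^\ell\;
I\bigl(e^{-(n-1)w^2t^2/2}\ge\xi\bigr).$$
Our approximation and error bound are
\begin{align*}
\tilde F(t)&=g_n(t)\varphi((1-\hat b)t)
+\sum_{j=0}^{n-1}g_j(t)\Delta_j(t)G_{n-1-j}(t),\\
\err(t)&=k^{-\gamma_-}+(n+1)MH\sum_e|\Delta_e(t)|^2 .
\end{align*}
They have degree at most $m$ and 4, respectively, since
$\overline{\varphi(t)}=\varphi(-t)$.

{\bf The charge.} Let $f_a$ be the indicator of $[-r_a,r_a]$ convolved with the
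uniform density on $[-1/k,1/k]$. Then $f_a(x)=\int\hat f_a(t)e^{itx}dt$, where
$$\hat f_a(t)=\frac{\sin(r_at)}{\pi t}\cdot\frac{\sin(t/k)}{t/k},\qquad
\int|\hat f_a|\le\frac2\pi(r_a+1+\log k).$$
Define
\begin{equation}\label{eq:Psi}
\Psi_a(P)=1-\int\hat f_a(t)\operatorname{Re}\tilde F(t)\,dt
+\int|\hat f_a(t)|\err(t)\,dt .
\end{equation}
Expand $\tilde F$ and $\err$ as real linear combinations of monomials
$\prod_{i\le p}\varphi(x_it)$ with $p\le m$. Replace each monomial in
(\ref{eq:Psi}) by $\cos(t\sum_{i\le p}x_iZ_i)$. We call the resulting statistic
$h_a(Y_1,\ldots,Y_m)$ the \emph{charge}. Its mean under $P^m$ is $\Psi_a(P)$.
Adding the absolute values of the coefficients shows that $|h_a|\le\Gamma$ for
all $a\in\cA$, where
$$\Gamma=1+\frac2\pi\bigl(\sqrt2\,z_{\alpha/2}+1+\log k\bigr)
\bigl\{2+2nH+4(n+1)M^2H\bigr\}\lesssim H\log k .$$

\begin{lem}\label{lem:charge}
For every $P$ and every $a\in\cA$, $P^{n+1}(Y\notin C_a)\le\Psi_a(P)$. If $P$ is
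normal with variance $\sigma^2$, then, uniformly in its mean, in $a$, and in the
fitted values,
$$\Psi_a(P)-P^{n+1}(|\hat R|>r_a-1/k)\lesssim
\bigl\{k^{-\gamma_-}+H\log^2(\sigma^2/\hat\sigma^2)\bigr\}\log k .$$
\end{lem}

\subsection{Method: Spending an Error Budget}\label{sec:method}

We could choose $a$ from an upper confidence bound on the mean charge. That would
cost order $\Gamma/\sqrt k$ in length. The following procedure reduces the cost
to about $\Gamma^2/k$.

Let $C^{\mathrm{range}}=[\min_{1\le j\le k}Y_{j1},\max_{1\le j\le k}Y_{j1}]$ and
$\alpha_0=\alpha-2/(k+1)$. Start with the budget $B_1=K\alpha_0$. For
$j=1,\ldots,K$:
\begin{enumerate}
\item Set $a_j=B_j/(K-j+1)$.
\item If $a_j\notin\cA$ or $B_j<\Gamma$, set $T=j$ and stop.
\item Otherwise set $B_{j+1}=B_j-h_{a_j}(\cD_j)$.
\end{enumerate}
If the procedure never stops, set $T=K+1$. Draw $J$ uniformly from
$\{1,\ldots,K\}$, independently of the data, and report
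$$\bud=\begin{cases}C_{a_J}\cap C^{\mathrm{range}}&\text{if }J<T,\\
C^{\mathrm{range}}&\text{if }J\ge T.\end{cases}$$

\begin{thm}\label{thm:upper}
Let $4\le m\le n$ and $k\ge2/\alpha$. Then $\PP(Y\in\bud)\ge1-\alpha$ for every
$\Pi$. Under every normal random effects model $\Pi_0$,
$$\exc(\bud)\lesssim k^{-\gamma_-}(\log k)^{7/2}.$$
\end{thm}

The coverage statement needs no moment or continuity assumptions. The set is
always bounded, even when $n$ is too small for conformal prediction within the
target subject to exclude any value.

\subsection{A Nearly Matching Lower Bound}

\begin{thm}\label{thm:lower}
If $1\le m\le n$, then $\exc_k^*\ge k^{-\gamma_+-o(1)}$.
\end{thm}

The proof adds a rapid oscillation to the normal error density. Uncertainty about
$\theta$ blurs the oscillation, and it does so more for a reference subject than
for the target. The alternative keeps the normal random intercepts and iid
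errors. So the bound also applies to methods that are valid only over that much
smaller model.

The exponents in (\ref{eq:gammas}) are the values of $x\mapsto(1+x)/(3-x)$ at
$(m-2)/(n-1)$ and at $(m+\lambda)/(n+1+\lambda)$. This map is increasing and
1-Lipschitz on $[0,1]$, so for $4\le m\le n$,
$$0<\gamma_+-\gamma_-\le\frac{2+\lambda}{n+1+\lambda}.$$
Table~\ref{tab:exp} gives examples. In a balanced design the exponent is close
to, but strictly below, the parametric value 1. For fixed $m\ge4$, the best
exponent that holds for all $n$ is exactly $1/3$.

\begin{table}[ht]
\centering
\caption{Exponents when $\sigma=\tau$. The first row is a design simulated by
\citet{dunn}.}\label{tab:exp}
\medskip
\begin{tabular}{rrcc}
\hline\hline
$n$&$m$&Attained ($\gamma_-$)&Cannot be exceeded ($\gamma_+$)\\ \hline
20&20&0.949&0.956\\
20&10&0.551&0.600\\
20&4&0.382&0.443\\
1000&5&0.335&0.336\\ \hline
\end{tabular}
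\end{table}

\section{PREDICTION WITH THREE OR FEWER OBSERVATIONS PER REFERENCE SUBJECT}
\label{sec:three}

Our charge uses four measurements to estimate a squared defect. One might hope to
use fewer, because of the following theorem of \citet{zheng}: \emph{if two
coordinates of an infinite exchangeable real sequence are jointly normal, then
the sequence is a Gaussian process.} Their theorem does lead to a consistent
method, but no valid method has a polynomial rate.

\begin{thm}\label{thm:short}
Let $m\le n$. If $m=1$, then $\inf_k\exc_k^*>0$. If $m\in\{2,3\}$, then
$$\exc_k^*\to0\qquad\text{and}\qquad\exc_k^*\gtrsim(\log k)^{-(m+1)/2}.$$
\end{thm}

The lower bound explains the threshold. Take two nearby normal distributions, and
consider the line through them in the space of signed measures. Points on this
line a little beyond the two normals are probability measures up to an
exponentially small error. We can move mass of $\Pi_0$ from the two normals to
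other points on the line while preserving three moments. We cannot preserve four,
because four moments determine a two-point distribution.

\section{CONCLUSION}\label{sec:conclusion}

When the reference subjects have been measured no more often than the target,
permutation-based methods remain a fixed distance from the normal oracle. The
two-layer model permits more. With four or more measurements per reference
subject, a finite-sample valid method approaches the oracle at a polynomial rate,
and the exponent is governed by the ratio $m/n$.

These are results about rates. The constants in our charge are large, we have not
run simulations, and we do not claim an improvement over James--Stein conformal
sets at moderate $k$. Our guarantee is the marginal one in (\ref{eq:valid}), while
conformal prediction within the target subject also covers conditionally on
$P_0$. The exact exponent between $\gamma_-$ and $\gamma_+$ remains open, as do
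the exact rates for $m=2,3$ and the rates under other working models.

\begin{thebibliography}{99}\small

\bibitem[Arlotto and Gurvich(2019)]{arlotto}
Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the
multisecretary problem. \emph{Stochastic Systems}, 9:231--260.

\bibitem[Armstrong et~al.(2022)]{armstrong}
Armstrong, T.~B., Koles\'ar, M., and Plagborg-M{\o}ller, M. (2022). Robust
empirical Bayes confidence intervals. \emph{Econometrica}, 90:2567--2602.

\bibitem[Bersson and Hoff(2024)]{bersson}
Bersson, E. and Hoff, P.~D. (2024). Optimal conformal prediction for small areas.
\emph{Journal of Survey Statistics and Methodology}, 12.

\bibitem[Brown and Low(1996)]{brownlow}
Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with
applications to nonparametric functional estimation. \emph{Annals of Statistics},
24:2524--2535.

\bibitem[Dobriban and Yu(2023)]{dobriban}
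Dobriban, E. and Yu, M. (2023). SymmPI: Predictive inference for data with group
symmetries. arXiv:2312.16160.

\bibitem[Dunn et~al.(2023)]{dunn}
Dunn, R., Wasserman, L., and Ramdas, A. (2023). Distribution-free prediction sets
for two-layer hierarchical models. \emph{Journal of the American Statistical
Association}, 118. arXiv:1809.07441.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs}
Gibbs, I. and Cand\`es, E. (2021). Adaptive conformal inference under
distribution shift. \emph{Advances in Neural Information Processing Systems}, 34.

\bibitem[Hardy et~al.(1934)]{hlp}
Hardy, G.~H., Littlewood, J.~E., and P\'olya, G. (1934). \emph{Inequalities}.
Cambridge University Press.

\bibitem[Hoff(2021)]{hoff}
Hoff, P. (2021). Bayes-optimal prediction with frequentist coverage control.
arXiv:2105.14045.

\bibitem[Jasin and Kumar(2012)]{jasin}
Jasin, S. and Kumar, S. (2012). A re-solving heuristic with bounded revenue loss
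for network revenue management with customer choice. \emph{Mathematics of
Operations Research}, 37:313--345.

\bibitem[Kiefer and Wolfowitz(1958)]{kw}
Kiefer, J. and Wolfowitz, J. (1958). On the deviations of the empiric
distribution function of vector chance variables. \emph{Transactions of the
American Mathematical Society}, 87:173--186.

\bibitem[Lee et~al.(2023)]{lee}
Lee, Y., Barber, R.~F., and Willett, R. (2023). Distribution-free inference with
hierarchical data. arXiv:2306.06342.

\bibitem[Mallick et~al.(2026)]{mallick}
Mallick, S., Tchetgen Tchetgen, E., Dobriban, E., and Lee, Y. (2026). Generalized
hierarchical conformal prediction. arXiv:2608.15500.

\bibitem[Newman(2026a)]{newmanA}
Newman, M. (2026a). Rigidity of infinite exchangeable sequences with Gaussian
marginals. arXiv:2606.18654.

\bibitem[Newman(2026b)]{newmanB}
Newman, M. (2026b). On rigidity of infinite exchangeable sequences.
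arXiv:2610.18992.

\bibitem[Robbins(1956)]{robbins}
Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings
of the Third Berkeley Symposium}, 1:157--163.

\bibitem[Robins et~al.(2008)]{robins}
Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order
influence functions and minimax estimation of nonlinear functionals. \emph{IMS
Collections}, 2:335--421.

\bibitem[Vandermeulen and Scott(2019)]{vandermeulen}
Vandermeulen, R.~A. and Scott, C.~D. (2019). An operator theoretic approach to
nonparametric mixture models. \emph{Annals of Statistics}, 47. arXiv:1607.00071.

\bibitem[Vovk et~al.(2005)]{vovk}
Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in a
Random World}. Springer.

\bibitem[Zheng and Zhou(2026)]{zheng}
Zheng, Y. and Zhou, Q. (2026). Gaussian rigidity for infinite exchangeable
sequences. arXiv:2606.25976.

\end{thebibliography}

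\appendix
\section{MATHEMATICAL DETAILS}\label{app:math}

\subsection{Two Tools for the Lower Bounds}

In all lower bound proofs we take $\nu=0$ and $\sigma=1$, which is possible after
an affine change of the data. The \emph{graph} of a method is the set
$S\subseteq\real^{n+1}$ of pairs (target history, $y$) for which $y\in\hat C$. It
is a function of the reference data and the auxiliary randomness, so it is
independent of the target subject. The oracle has graph $S^*=\{|R|\le q\}$.

\begin{lem}\label{lem:two}
Let $\hat C$ have coverage at least $1-\alpha$ under $\Pi_0$. Let $\Lambda\ge0$ be
a function of the reference data with $\E_0\Lambda=1$ and
$\chi^2=\E_0(\Lambda-1)^2\le1$. Let $\mu'\ll\mu$ be a signed measure with
$\eta=\|d\mu'/d\mu-1\|_{L^2(\mu)}<\infty$. Then
$$\E_0[\Lambda\,\mu'(S)]-\mu'(S^*)\lesssim\exc(\hat C)+\chi^2+\eta^{4/3},$$
with a constant that depends only on $q$ and $v$.
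\end{lem}

\begin{proof}
Put $U=\mu(S)-\mu(S^*)$ and $d=\mu(S\triangle S^*)$, so that $|U|\le d$. Let
$W=|1/p_v(R)-1/p_v(q)|$. Given $S$, the expected length of $\hat C$ is
$\int_Sp_v(R)^{-1}d\mu$. The difference $1/p_v(R)-1/p_v(q)$ is nonpositive on
$S^*$ and positive elsewhere. Hence
\begin{equation}\label{eq:decomp}
\exc(\hat C)=\frac{\E_0U}{p_v(q)}+\E_0\int_{S\triangle S^*}W\,d\mu .
\end{equation}
Both terms are nonnegative, the first by the coverage assumption.

Since $W\gtrsim\bigl||R|-q\bigr|$, we have $\mu(W\le t)\lesssim t$. Therefore
$d\lesssim t+t^{-1}\int_{S\triangle S^*}Wd\mu$ for every $t>0$, and optimizing
gives $d^2\lesssim\int_{S\triangle S^*}Wd\mu$. By (\ref{eq:decomp}), both $\E_0U$
and $\E_0d^2$ are $\lesssim\exc(\hat C)$.

The Cauchy--Schwarz inequality gives $\mu'(S)-\mu'(S^*)\le U+\eta\sqrt d$. We
multiply by $\Lambda$ and take expectations to get
$$\E_0[\Lambda\mu'(S)]-\mu'(S^*)\le
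\E_0U+\chi(\E_0d^2)^{1/2}+\sqrt2\,\eta\,(\E_0d^2)^{1/4}.$$
Young's inequality completes the proof.
\end{proof}

Let $\Sym_p$ denote the elementary symmetric polynomial of degree $p$. Suppose the
target's measurements are $\theta+Z_1,\ldots,\theta+Z_{n+1}$, where the $Z_i$ are
iid $N(0,1)$, and define
$$A_p(\theta)=\E\bigl[\Sym_p(Z_1,\ldots,Z_{n+1})\,I(|R|\le q)\bigr].$$

\begin{lem}\label{lem:sign}
For $2\le p\le n+1$, the function $A_p$ is continuous and takes both signs.
\end{lem}

\begin{proof}
We have $R=(1-b)\theta+\sum_ic_iZ_i$, where $c_1=\cdots=c_n=-b/n$ and
$c_{n+1}=1$. Let $\psi(s)=\PP(|s+\sum_ic_iZ_i|\le q)$. Shifting the means of the
$Z_i$ gives
$$\E\Bigl[e^{\sum_i(t_iZ_i-t_i^2/2)}I(|R|\le q)\Bigr]
=\psi\Bigl((1-b)\theta+\sum_ic_it_i\Bigr).$$
Differentiate at $t=0$ once in each of $p$ distinct coordinates, and sum over the
choices of coordinates. This gives
$A_p(\theta)=\Sym_p(c)\,\psi^{(p)}((1-b)\theta)$. Since $0<b<1$,
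$$\Sym_p(c)=\binom n{p-1}\Bigl(-\frac bn\Bigr)^{p-1}
\Bigl\{1-\frac{b(n-p+1)}{np}\Bigr\}\ne0 .$$
Finally, $\psi$ is a nonzero Schwartz function. So $\psi^{(p)}$ is continuous, is
not identically zero, and integrates to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exch}}

We perturb the law of $n+1$ measurements without changing the law of any $n$ of
them. By Lemma~\ref{lem:sign}, we can choose $\theta$ with $A_{n+1}(\theta)<0$. Let
$$u(y)=(y-\theta)\,p_1(y-\theta)\,I(|y-\theta|\le s),$$
where $p_1$ is the standard normal density. Then $\int u=0$. As $s\to\infty$,
dominated convergence gives
$\int_{S^*}\prod_{i\le n+1}u(y_i)\,dy\to A_{n+1}(\theta)$. Fix $s$ for which this
integral is negative.

Add to the density of $\mu_L^{\Pi_0}$ the function
$$\epsilon\sum_{\substack{V\subseteq\{1,\ldots,L\}\\|V|=n+1}}\ 
\prod_{i\in V}u(y_i)\prod_{i\notin V}I(0\le y_i\le1).$$
This function is symmetric and bounded, has compact support, and integrates to
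zero. For small $\epsilon>0$ the result is therefore an exchangeable probability
density. Its $m$-dimensional marginal is $\mu_m^{\Pi_0}$, because $m\le n$ and
$\int u=0$. Its $(n+1)$-dimensional marginal is
$d\mu'=d\mu+\epsilon\prod_{i\le n+1}u(y_i)\,dy$.

A permutation valid method thus satisfies $\E_0\mu'(S)\ge1-\alpha$, and it also
covers under $\Pi_0$. Moreover $1-\alpha-\mu'(S^*)\gtrsim\epsilon$ and
$\eta\lesssim\epsilon$. Lemma~\ref{lem:two} with $\Lambda=1$ gives
$\epsilon\lesssim\exc(\hat C)+\epsilon^{4/3}$ for every $k$. The theorem follows
by fixing a small enough $\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:charge}}

We use the notation of Section~\ref{sec:charge}. Fix $t$ and let
$D=\sum_e|\Delta_e(t)|$, where the sum is over the listed moves.

\textit{Step 1.} We show that, for $0\le j<n$ and $N=n-1-j$,
\begin{equation}\label{eq:GN}
g_j(t)\,\bigl|\varphi(-wt)^N-G_N(t)\bigr|\le\xi+nHD .
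\end{equation}
The left side is zero if $N\le\ell$. So let $N>\ell\ge2$.

First suppose $e^{-(n-1)w^2t^2/2}\ge\xi$. If a move $e$ takes $x\in\real^N$ to
$x'$, then $|\varphi|\le1$ implies
$$\Bigl|\prod_i\varphi(x_it)-e^{-\kappa_et^2/2}\prod_i\varphi(x_i't)\Bigr|
\le|\Delta_e(t)| .$$
Along the chain for $N$, the nonnegative numbers $\kappa_e$ sum to
$(N^2/\ell-N)w^2$. The triangle inequality gives
$$\bigl|\varphi(-Nwt/\ell)^\ell
-e^{-(N^2/\ell-N)w^2t^2/2}\varphi(-wt)^N\bigr|\le D .$$
Since $N^2/\ell-N\le(n-1)(1-\rho)/\rho$, equation (\ref{eq:balance}) gives
$e^{(N^2/\ell-N)w^2t^2/2}\le H$. As $g_j\le1$, the left side of (\ref{eq:GN}) is
at most $HD$.

Next suppose $e^{-(n-1)w^2t^2/2}<\xi$, so that $G_N(t)=0$. The function
$y\mapsto y^{N/2}$ is $(N/2)$-Lipschitz on $[0,1]$. Hence
$$|\varphi(-wt)|^N\le e^{-Nw^2t^2/2}+(N/2)|\Delta_*(t)| .$$
Also $g_j(t)\le e^{-jw^2t^2/2}$ and $j+N=n-1$. So the left side of (\ref{eq:GN})
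is at most $\xi+nD$. Since $H\ge1$, this proves (\ref{eq:GN}).

\textit{Step 2.} Multiply (\ref{eq:GN}) by $|\Delta_j(t)|$ and sum over $j$. By
(\ref{eq:tele}), (\ref{eq:balance}), and $D^2\le M\sum_e|\Delta_e(t)|^2$,
$$|F(t)-\tilde F(t)|\le\xi D+nHD^2\le\xi^2/H+(n+1)HD^2\le\err(t).$$
Since $\E f_a(\hat R)=\int\hat f_a\operatorname{Re}F$, we obtain
\begin{equation}\label{eq:sandwich}
0\le\Psi_a(P)-\{1-\E f_a(\hat R)\}\le2\int|\hat f_a(t)|\err(t)\,dt .
\end{equation}
We also have $I(|x|\le r_a-1/k)\le f_a(x)\le I(|x|\le r_a+1/k)$. The upper bound
on $f_a$ and the left inequality in (\ref{eq:sandwich}) prove the first claim.

\textit{Step 3.} Suppose $Z_1$ is normal with variance
$s^2=\sigma^2/\hat\sigma^2$. A move preserves the sum of its pair, so the two
terms of a defect have the same phase. Thus
$$|\Delta_e(t)|\le\bigl|e^{-s^2\kappa_et^2/2}-e^{-\kappa_et^2/2}\bigr|
\le|\log s^2|,$$
because $y\mapsto\exp(-e^y)$ is 1-Lipschitz. The second claim follows from the
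lower bound on $f_a$, the right inequality in (\ref{eq:sandwich}), and
$\int|\hat f_a|\lesssim\log k$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\overline h(a)=\int\Psi_a(P)\,d\Pi(P)$ be the mean charge given the fitted
values. The event $\{j<T\}$, and $a_j$ on this event, are determined by the fitted
values and $\cD_1,\ldots,\cD_{j-1}$. Hence, conditionally on the fitted values,
\begin{equation}\label{eq:spent}
\E\sum_{j<T}\overline h(a_j)=\E\sum_{j<T}h_{a_j}(\cD_j)=K\alpha_0-\E B_T .
\end{equation}
Step 1 proves coverage, and Steps 2--5 bound the length.

\textit{Step 1: coverage.} We have $B_1>0$. A charge is at most $\Gamma$, and it
is made only when the budget is at least $\Gamma$. Therefore $B_T\ge0$. The target
subject is independent of the reference data and of $J$. So
Lemma~\ref{lem:charge} and (\ref{eq:spent}) give
$$\PP(J<T,\ Y\notin C_{a_J})\le\frac1K\,\E\sum_{j<T}\overline h(a_j)\le\alpha_0 .$$
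The variables $Y,Y_{11},\ldots,Y_{k1}$ are iid, so
$\PP(Y\notin C^{\mathrm{range}})\le2/(k+1)$. The two bounds add to $\alpha$.

\textit{Step 2: mean charge and length.} From now on $\Pi=\Pi_0$. Put
$$\zeta=|\hat\nu-\nu|+|\hat\sigma^2-\sigma^2|+|\hat\tau^2-\tau^2|,\qquad
\beta=(k^{-\gamma_-}+H\zeta^2)\log k .$$
Moment bounds for sample averages give $\E_0\zeta^4\lesssim k^{-2}$. Through
Step 4, we condition on fitted values with $\zeta\le\sigma^2/2$.

Let $s_a=\hat\sigma(r_a+1/k)$ be the radius of $C_a$, and let
$\overline F(s)=\PP(|R|>s)$. The center of $C_a$ differs from the oracle center by
$(1-\hat b)(\hat\nu-\nu)+(\hat b-b)(\overline Y_0-\nu)$. This difference is
independent of $R$ and has second moment $O(\zeta^2)$. The function
$x\mapsto\PP(|R-x|>s)$ is even, and its second derivative is bounded uniformly in
$s$. So the miscoverage of $C_a$ is $\overline F(s_a)+O(\zeta^2)$. Changing the
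radius by $O(1/k)$ changes it by $O(1/k)$. By Lemma~\ref{lem:charge}, uniformly in
$a\in\cA$,
$$|\overline h(a)-\overline F(s_a)|\lesssim\beta .$$
Since $|s_a-z_a\sqrt v|\lesssim\zeta+1/k$ and $\overline F(z_a\sqrt v)=a$, it
follows that
\begin{equation}\label{eq:drift}
|\overline h(a)-a|\lesssim\zeta+\beta .
\end{equation}
Next, $\overline F(s_a)=\alpha-2p_v(q)(s_a-q)+O((s_a-q)^2)$, and
$|s_a-q|\lesssim|a-\alpha|+\zeta+1/k$. Therefore
\begin{equation}\label{eq:length}
|C_a|-2q=\frac{\alpha-\overline h(a)}{p_v(q)}+O\bigl((a-\alpha)^2+\beta\bigr).
\end{equation}

\textit{Step 3: the levels stay near $\alpha$.} For $i<\min(T,K)$, the update
rule reads
$$a_{i+1}-a_i=\frac{a_i-\overline h(a_i)}{K-i}
+\frac{\overline h(a_i)-h_{a_i}(\cD_i)}{K-i}.$$
By (\ref{eq:drift}), the absolute values of the first terms sum to
$O((\zeta+\beta)\log k)$. The second terms, multiplied by $I(i<T)$, are martingale
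differences with variances at most $\Gamma^2/(K-i)^2$. Since $a_1=\alpha_0$, we
get, for $1\le j\le K$,
\begin{equation}\label{eq:Vj}
\E_0(a_{j\wedge T}-\alpha)^2\lesssim(\zeta+\beta)^2\log^2k+\frac{\Gamma^2}{K-j+1}.
\end{equation}

The same bound holds for $\PP(T\le j)$. If $K-j+1<2\Gamma/\alpha$, this is
immediate because $\Gamma\ge1$. Otherwise, $T\le j$ and $a_T\in\cA$ would imply
$B_T\ge\Gamma$, contrary to the stopping rule. So $T\le j$ forces $a_T\notin\cA$,
and Markov's inequality applies to (\ref{eq:Vj}). Averaging over $j$ gives
\begin{equation}\label{eq:Xi}
\E_0(a_{J\wedge T}-\alpha)^2+\PP(T\le J)\lesssim
\Xi:=(\zeta+\beta)^2\log^2k+\frac{\Gamma^2\log k}{k}.
\end{equation}

\textit{Step 4: little budget is left over.} We have $B_T\le K-T+2+\Gamma$. This
is clear if $T=1$. If $T>1$, it follows from $a_{T-1}\le1$ and
$|h_a|\le\Gamma$. Also $\E_0(K-T+1)/K=\PP(T\le J)$. So (\ref{eq:spent}) and
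(\ref{eq:Xi}) yield
$$\E_0\bigl[(\alpha-\overline h(a_J))I(J<T)\bigr]
\le\alpha-\alpha_0+\E_0B_T/K\lesssim\Xi .$$
Combining this with (\ref{eq:length}) and (\ref{eq:Xi}), we find
$$\E_0\bigl[(|C_{a_J}|-2q)\,I(J<T)\bigr]\lesssim\beta+\Xi .$$

\textit{Step 5: averaging over the fit.} By (\ref{eq:balance}),
$\Gamma\lesssim H\log k$, and $\E_0\zeta^4\lesssim k^{-2}$, we have
$\E_0(\beta+\Xi)\lesssim k^{-\gamma_-}\log^3k$. Let
$\Omega=\{\zeta>\sigma^2/2\}\cup\{T\le J\}$. Markov's inequality and
(\ref{eq:Xi}) give $\PP(\Omega)\lesssim k^{-\gamma_-}\log^3k$. By the normal tail
bound, there is a constant $c$ such that
$\E_0(|C^{\mathrm{range}}|-c\sqrt{\log k})_+\lesssim1/k$. Hence
\begin{align*}
\exc(\bud)&\le\E_0\bigl[(|C_{a_J}|-2q)I(\Omega^c)\bigr]
+\E_0\bigl[|C^{\mathrm{range}}|\,I(\Omega)\bigr]\\
&\lesssim k^{-\gamma_-}\log^3k+\sqrt{\log k}\;\PP(\Omega)+1/k
\ \lesssim\ k^{-\gamma_-}(\log k)^{7/2}.
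\end{align*}
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, let $\rho=(m+\lambda)/(n+1+\lambda)<1$, so that
$\gamma_+=(1+\rho)/(3-\rho)$. For a large frequency $\omega$, put
$$\epsilon=\exp\Bigl\{-\frac{\omega^2}{2(m+\lambda)}\Bigr\},\qquad
u(x)=\cos(\omega x)-e^{-\omega^2/2}.$$
Let $\Pi'$ draw $\theta\sim N(0,\tau^2)$ and return the density
$p_1(y-\theta)\{1+\epsilon u(y-\theta)\}$. This is a probability density once
$\epsilon\le1/2$. Write $\mu'=\mu_{n+1}^{\Pi'}$.

\textit{Step 1: likelihood ratios.} Under $\Pi_0$, the posterior of $\theta$ given
$y_1,\ldots,y_p$ is normal with mean $\hat\theta_p=\sum_iy_i/(p+\lambda)$ and
variance $1/(p+\lambda)$. Also $e^{-\omega^2/2}\le\epsilon$. So, uniformly in $y$
and for $p\le n+1$,
\begin{align}
\frac{d\mu_p^{\Pi'}}{d\mu_p^{\Pi_0}}(y)
&=\E_0\Bigl[\prod_{i\le p}\{1+\epsilon u(y_i-\theta)\}\Bigm|y\Bigr]\nonumber\\
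&=1+\epsilon\,e^{-\omega^2/\{2(p+\lambda)\}}
\sum_{i\le p}\cos\{\omega(y_i-\hat\theta_p)\}+O(\epsilon^2).\label{eq:LR}
\end{align}
For $p=m$, this is $1+O(\epsilon^2)$. The likelihood ratio $\Lambda$ of the
reference data therefore has $\chi^2\le(1+O(\epsilon^4))^k-1$, which is
$O(k\epsilon^4)$ if $k\epsilon^4\le1$. For $p=n+1$, the coefficient of the sum is
$\epsilon^{1+\rho}$. Hence $\eta\lesssim\epsilon^{1+\rho}$.

\textit{Step 2: coverage of the oracle.} We have
$\hat\theta_{n+1}=\hat\theta_n+R/(n+1+\lambda)$. With
$\omega'=\omega(n+\lambda)/(n+1+\lambda)$, the term $i=n+1$ in (\ref{eq:LR}) is
thus $\cos(\omega'R)$. Integrating by parts twice gives
$$\E_0[\cos(\omega'R)\,I(|R|\le q)]
=\frac{2p_v(q)\sin(\omega'q)}{\omega'}+O(\omega^{-2}).$$
For $i\le n$, the variable $Y_{0i}-\hat\theta_n$ is a nondegenerate normal that is
independent of $R$. The conditional mean of the $i$th cosine given $R$ is
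therefore $O(e^{-c\omega^2})$ for some $c>0$. Finally,
$\epsilon^{1-\rho}=o(1/\omega)$. So for large $\omega$ with $\sin(\omega'q)=-1$,
$$1-\alpha-\mu'(S^*)\gtrsim\delta:=\epsilon^{1+\rho}/\omega .$$

\textit{Step 3: choice of frequency.} Define $\omega_k>0$ by
$\omega_k^2=2(m+\lambda)(\log k)/(3-\rho)$. Let $\omega$ be the smallest number
with $\omega\ge\omega_k+1$ and $\sin(\omega'q)=-1$. Then $\omega=\omega_k+O(1)$,
so $\delta=k^{-\gamma_+-o(1)}$. Moreover,
$$k\epsilon^{3-\rho}
=\exp\Bigl\{-\frac{(3-\rho)(\omega^2-\omega_k^2)}{2(m+\lambda)}\Bigr\}
=o(1/\omega).$$
It follows that $\chi^2=o(\delta)$. We also have $\eta^{4/3}=o(\delta)$. Validity
under $\Pi'$ means that $\E_0[\Lambda\mu'(S)]\ge1-\alpha$. By Lemma~\ref{lem:two},
$\delta\lesssim\exc(\hat C)+o(\delta)$ uniformly over valid methods. \qed

\subsection{Proof of Theorem~\ref{thm:short}}

Steps 1--3 prove the lower bounds, and Step 4 proves consistency.

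\textit{Step 1: matching $m$ measurements.} Let $\pi$ be the finite difference
measure with the following atoms and weights.
\begin{center}
\begin{tabular}{cll}
\hline
$m$&Atoms&Weights\\ \hline
1&$0,\ 1/2,\ 1$&$-1,\ 2,\ -1$\\
2&$0,\ 1/2,\ 1,\ 3/2$&$-1,\ 3,\ -3,\ 1$\\
3&$-1/2,\ 0,\ 1/2,\ 1,\ 3/2$&$1,\ -4,\ 6,\ -4,\ 1$\\ \hline
\end{tabular}
\end{center}
Its moments $\pi_i=\int x^i\pi(dx)$ vanish for $0\le i\le m$, and
$\pi_{m+1}\ne0$. Its negative weights occur only at 0 and 1. By
Lemma~\ref{lem:sign}, there is a compact interval $\Theta$ of positive length on
which $\pi_{m+1}A_{m+1}<0$. For $0<\epsilon\le1$, define
$$Q_{\theta,x}=(1-x)N(\theta,1)+xN(\theta+\epsilon,1),\qquad
\Pi'=\Pi_0+c_0\int_\Theta\int\delta_{Q_{\theta,x}}\,\pi(dx)\,d\theta,$$
where $\delta_Q$ is the point mass at $Q$. Here $8c_0$ is the minimum of the
$N(0,\tau^2)$ density on $\Theta+[0,1]$. Mass is removed only from normal
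distributions, and no more is removed than $\Pi_0$ assigns to them. So $\Pi'$ is a
probability distribution on signed measures of total mass one.

Put $W_i=e^{\epsilon Z_i-\epsilon^2/2}-1$, where $Z_i=y_i-\theta$. The density of
$\int Q_{\theta,x}^p\,\pi(dx)$ with respect to $N(\theta,1)^p$ is
\begin{equation}\label{eq:sym}
\int\prod_{i\le p}(1+xW_i)\,\pi(dx)=\sum_{i=m+1}^p\pi_i\Sym_i(W_1,\ldots,W_p).
\end{equation}
This is zero for $p=m$. Hence $\mu_m^{\Pi'}=\mu_m^{\Pi_0}$.

\textit{Step 2: coverage of the oracle.} Let $\mu'=\mu_{n+1}^{\Pi'}$. Under
$N(\theta,1)^{n+1}$ the $W_i$ are independent, and
$W_i=\epsilon Z_i+O(\epsilon^2)$ in $L^2$. So for $p=n+1$, expression
(\ref{eq:sym}) equals $\pi_{m+1}\epsilon^{m+1}\Sym_{m+1}(Z)+O(\epsilon^{m+2})$ in
$L^2$, uniformly in $\theta$. For small $\epsilon$, this gives
$$1-\alpha-\mu'(S^*)
=-c_0\epsilon^{m+1}\int_\Theta\pi_{m+1}A_{m+1}(\theta)\,d\theta+O(\epsilon^{m+2})
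\gtrsim\epsilon^{m+1}.$$
Furthermore, $d\mu'/d\mu-1$ is the posterior mean under $\Pi_0$ of
$c_0I(\theta\in\Theta)/p_{\tau^2}(\theta)$ times (\ref{eq:sym}). Jensen's
inequality gives $\eta\lesssim\epsilon^{m+1}$.

If $m=1$, every $Q_{\theta,x}$ that we use is a probability measure. A valid
method then has $\E_0\mu'(S)\ge1-\alpha$. Lemma~\ref{lem:two} with $\Lambda=1$
gives $\epsilon^2\lesssim\exc(\hat C)+\epsilon^{8/3}$ for every $k$. Fixing a
small $\epsilon$ proves the claim for $m=1$.

\textit{Step 3: removing negative mass.} Let $m\in\{2,3\}$. For
$x\in[-1/2,3/2]$, the inequality $1+xW_1<0$ requires
$|\epsilon Z_1-\epsilon^2/2|>\log3$, and hence $|Z_1|>1/(2\epsilon)$. By the
Cauchy--Schwarz inequality, the negative part of $Q_{\theta,x}$ has mass
$O(e^{-1/(16\epsilon^2)})$. Take $\epsilon^2=1/(32\log k)$, which makes this mass
$O(k^{-2})$.

Replace each $Q_{\theta,x}$ by its normalized positive part. This turns $\Pi'$
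into a two-layer model $\Pi''$. For $p\le n+1$, the measures $\mu_p^{\Pi''}$ and
$\mu_p^{\Pi'}$ differ by $O(k^{-2})$ in total variation. In particular, the laws
of the reference data under $\Pi''$ and $\Pi_0$ differ by $O(1/k)$. Validity under
$\Pi''$ thus implies $\E_0\mu'(S)\ge1-\alpha-O(1/k)$. Lemma~\ref{lem:two} with
$\Lambda=1$ gives
$$\epsilon^{m+1}\lesssim\exc(\hat C)+\epsilon^{4(m+1)/3}+1/k .$$
We conclude that $\exc_k^*\gtrsim(\log k)^{-(m+1)/2}$.

\textit{Step 4: consistency for $m\ge2$.} Let $\operatorname{dist}(\Pi)$ be the
supremum distance between the CDFs of $\mu_2^\Pi$ and $\mu_2^{\Pi_0}$. Define
$$\varpi(t)=\sup_{\Pi:\,\operatorname{dist}(\Pi)\le t}\ \sup_s\,
\bigl|\mu_{n+1}^\Pi(|R|\le s)-\mu(|R|\le s)\bigr| .$$
We claim that $\varpi(t)\to0$ as $t\to0$. Suppose
$\operatorname{dist}(\Pi_i)\to0$. The mean measures $\mu_1^{\Pi_i}$ are tight, so
the $\Pi_i$ are tight as laws of random probability measures. Each map
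$\Pi\mapsto\mu_p^\Pi$ is weakly continuous. Thus every limit point $\Pi$ has
$\mu_2^\Pi=\mu_2^{\Pi_0}$, and the theorem of \citet{zheng} quoted in
Section~\ref{sec:three} gives $\mu_{n+1}^\Pi=\mu$. Hence
$\mu_{n+1}^{\Pi_i}\to\mu$ weakly. The limiting CDF of $|R|$ is continuous, so the
CDFs of $|R|$ converge uniformly. This proves the claim.

Let $t_k=k^{-1/4}$. By \citet{kw}, there are universal $c_1,c_2>0$ such that a
bivariate empirical CDF from $k$ iid points has supremum error above $t$ with
probability at most $c_1e^{-c_2kt^2}$. At $t=t_k$, this is at most $1/k$ for large
$k$.

Now consider the following method. If the empirical CDF of the pairs
$(Y_{j1},Y_{j2})$, $1\le j\le k$, is within $t_k$ of the CDF of $\mu_2^{\Pi_0}$,
report the oracle interval at level $\alpha_k=\alpha-\varpi(2t_k)-2/(k+1)$.
Otherwise report $C^{\mathrm{range}}$. When $\operatorname{dist}(\Pi)\le2t_k$, the
miscoverage is at most $\alpha_k+\varpi(2t_k)+2/(k+1)=\alpha$. For any other
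$\Pi$, it is at most $1/k+2/(k+1)$. So the method is valid for large $k$. Under
$\Pi_0$ it reports $C^{\mathrm{range}}$ with probability at most $1/k$, which
contributes $O(\sqrt{\log k}/k)$ to the expected length. Since
$\alpha_k\to\alpha$, its excess length tends to zero. \qed

\end{document}
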